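# A Short Proof of the Typical-Value Estimates for the Constrained Cramér–Rao Bound in Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tang and Nehorai derived a constrained Cramér–Rao bound (CRB) for locally unbiased estimation of a low-rank matrix and a sparse matrix in Gaussian noise. For white noise and uniformly sampled entries, they located the bound within constant factors, assuming incoherence and a nonsingular Gram matrix on the uncorrupted entries. We give a short, self-contained proof of these results with the same factors. The concentration step uses no trace inequality and no concentration theorem. It rests on an entrywise comparison of two nonnegative matrices, which lets a scalar size-bias argument run unchanged. The constants left unspecified in the original theorem become explicit. An example shows that, for a fixed corruption pattern, they cannot depend on the incoherence alone.**

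***Index Terms*—Constrained Cramér–Rao bound, matrix completion and correction, matrix concentration, robust principal component analysis, size biasing.**

## I. Introduction

Robust principal component analysis (RPCA) separates a low-rank matrix $L$ from a sparse matrix $S$ of gross errors [1], [2]. Tang and Nehorai [3] asked how accurately this can be done from the measurements

$$y=A\,\mathrm{vec}(L+S)+w,\qquad w\sim\mathcal N(0,\Sigma),\tag{1}$$

where $L,S\in\mathbb R^{n\times p}$, $A\in\mathbb R^{m\times np}$, and $\Sigma\succ0$. Their central case is *matrix completion and correction* (MCC), in which $A$ selects a set $\Omega$ of $m$ entries that contains the support of $S$. RPCA corresponds to selecting every entry.

They obtained a constrained Cramér–Rao bound (CRB) on the mean-square error (MSE) by specializing a general bound of Gorman and Hero [4]. Their main probabilistic result [3, Theorem 2] determines the typical size of this CRB under random sampling. Its proof imports a concentration theorem from [5], and the difficulty lies in that step.

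Several proofs of such concentration estimates are known. The authors of [6] combine Rudelson's lemma with Talagrand's inequality. Other proofs use the Golden–Thompson inequality [7]–[9], Lieb's concavity theorem [10], or symmetrization and the matrix Khintchine inequality [11]. The most elementary route to exponential tails that we know is due to Mackey *et al.* [12]. It uses an exchangeable pair, its conditional variance, and a mean value trace inequality.

In this paper, we replace these tools by one inequality for a symmetric matrix $K$ and a vector $x$:

$$x^\top e^{K+txx^\top}x\le e^{t\|x\|^2}\,x^\top e^Kx,\qquad t\ge0.\tag{2}$$

In a suitable basis, (2) just says that the exponential of a nonnegative matrix grows with its entries. Given (2), the differential inequality that yields both tails takes a single display.

The ingredients have precedents. The trace moment generating function comes from [7], and bounding its derivative is the strategy of [12]. Concentration by size biasing is due to Ghosh and Goldstein [13], and we follow the scalar calculation of Arratia and Baxendale [14, Proposition 4.1]. The change of basis was used by Katsnelson [15] for the rank-one case of the Bessis–Moussa–Villani conjecture. Our contribution is to observe that this basis carries the scalar calculation over to the matrices in the CRB. No result from the references is used in our proofs.

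Section II fixes notation, and Section III proves the CRB. Section IV states the probabilistic theorems and compares the proof with earlier ones. Section V examines the constants, and Section VI concludes. The Appendix contains the whole concentration argument. Theorems 1–3 and Corollary 1 are numbered as in [3].

## II. Model Assumptions and Notation

Let $1\le r\le\min(n,p)$. The unknown pair belongs to

$$\mathcal X_{r,s}=\{(L,S):\operatorname{rank}L\le r,\ \|S\|_0\le s\},$$

and $\xi\in\mathbb R^{2np}$ denotes the stack of $\mathrm{vec}\,L$ and $\mathrm{vec}\,S$. An estimator $\hat\xi(y)$ is *locally unbiased* at $\xi$ if it is unbiased at all points of $\mathcal X_{r,s}$ near $\xi$. Its MSE is $\mathbb E\|\hat\xi-\xi\|^2$.

Write $L=U_0\Lambda V_0^\top$ for a singular value decomposition with $r$ columns. Complete $U_0,V_0$ to orthogonal matrices $U,V$ with columns $u_a,v_b$. Let $\mathcal S$ be the support of $S$, of size $s$. If the rank or the support is smaller, we allow zero singular values and pad $\mathcal S$; the proofs are unaffected.

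Let $Q$ have the

$$N=(n+p)r-r^2$$

columns $\mathrm{vec}(u_av_b^\top)$ with $\min(a,b)\le r$. Let $Q_s$ have as columns the coordinate vectors indexed by $\mathcal S$. Then $P=\operatorname{diag}(Q,Q_s)$ has orthonormal columns. For a set $E$ of entries, define

$$H_E=\sum_{(i,j)\in E}q_{ij}q_{ij}^\top,$$

where $q_{ij}^\top$ is the row of $Q$ indexed by $(i,j)$. This is the matrix written $Q_{\mathbf l}^\top\mathcal P_EQ_{\mathbf l}$ in [3]. It equals $I_N$ when $E$ contains all entries.

The symbol $\preceq$ denotes the semidefinite order, and logarithms are natural.

## III. The Constrained Cramér–Rao Bound

We begin with the bound itself. The proof is the classical covariance argument, written for a Gaussian shift; see [4], [16], [17] for general constraints.

*Theorem 1:* Let $B=\Sigma^{-1/2}A[\,Q\ \ Q_s\,]$. If $\operatorname{rank}B=N+s$, every estimator that is locally unbiased at $(L,S)$ satisfies

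$$\mathrm{MSE}\ge\mathrm{CRB}\overset{\rm def}{=}\operatorname{tr}\big[(B^\top B)^{-1}\big].\tag{3}$$

Otherwise every such estimator has infinite MSE, and we set $\mathrm{CRB}=\infty$.

*Proof:* Suppose the MSE is finite. Regard the error $\Delta=\hat\xi-\xi$ as a function of the standard Gaussian vector $z=\Sigma^{-1/2}w$. Let $\nu$ be a column of $P$ and $\beta$ the matching column of $B$.

The line $\xi+t\nu$ stays in $\mathcal X_{r,s}$. Indeed, adding $tu_av_b^\top$ to $L$ keeps its columns in the span of $U_0$ if $a\le r$, and its rows in the span of $V_0$ if $b\le r$. The remaining directions change $S$ only on $\mathcal S$. Moving along the line shifts $z$ by $t\beta$, so for small $t$ unbiasedness gives

$$t\nu=\mathbb E\,\Delta(z+t\beta)=\mathbb E\big[\Delta(z)\,e^{t\beta^\top z-t^2\|\beta\|^2/2}\big].$$

For $|t|\le1$, the derivative of the last integrand is dominated by $\|\Delta\|(|\beta^\top z|+\|\beta\|^2)e^{|\beta^\top z|}$, which is integrable by Cauchy–Schwarz. Differentiating at $t=0$ gives $P=GB$, where $G=\mathbb E[\Delta z^\top]$. In particular, $B$ has full column rank.

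Put $B^\dagger=(B^\top B)^{-1}B^\top$. The coordinates of $z$ are orthonormal in $L^2$, and $BB^\dagger$ is an orthogonal projection. Hence

$$\mathbb E\|\Delta\|^2\ge\|G\|_F^2\ge\|GBB^\dagger\|_F^2=\|PB^\dagger\|_F^2=\operatorname{tr}\big[(B^\top B)^{-1}\big].\qquad\blacksquare$$

From now on we consider the MCC model with $\Sigma=\sigma^2I_m$. We write $T=\Omega\setminus\mathcal S$ for the set of observed, uncorrupted entries, and $k=m-s\ge1$ for its size.

*Corollary 1:* In this model, the CRB is finite exactly when $H_T$ is nonsingular, and then

$$\frac{\mathrm{CRB}}{\sigma^2}=s+\operatorname{tr}\big[H_T^{-1}(I+H_{\mathcal S})\big]=s-N+\operatorname{tr}\big[H_T^{-1}(I+H_\Omega)\big].\tag{4}$$

For RPCA, this equals $s-N+2\operatorname{tr}[H_{\mathcal S^c}^{-1}]$.

*Proof:* With $D=Q_s^\top Q$, we have $D^\top D=H_{\mathcal S}$ and

$$\sigma^2B^\top B=\begin{bmatrix}H_T+D^\top D&D^\top\\ D&I_s\end{bmatrix}.$$

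The Schur complement of $I_s$ is $H_T$. The diagonal blocks of the inverse are therefore $H_T^{-1}$ and $I_s+DH_T^{-1}D^\top$. Take traces and use $H_\Omega=H_T+H_{\mathcal S}$. For RPCA, $H_\Omega=I$. ∎

## IV. Probabilistic Analysis of the Bound

We assume the incoherence condition

$$\sum_{a\le r}U_{ia}^2\le\frac{\mu r}{n},\qquad\sum_{b\le r}V_{jb}^2\le\frac{\mu r}{p}\qquad\text{for all }i,j.\tag{5}$$

The assumption in [3] is $|U_{ia}|\le\sqrt{\mu_B/n}$ and $|V_{jb}|\le\sqrt{\mu_B/p}$ for all entries, which implies (5) with $\mu=\mu_B$. The sample-size condition of [3] is

$$k\ge\frac{CN\log^3N}{\varepsilon^2}\log\frac N{\varepsilon^2}.\tag{6}$$

The main theorem concerns a fixed corruption pattern. It is proved in the Appendix.

*Theorem 2:* Fix $(L,S)$ satisfying (5), and suppose that $\lambda=\lambda_{\min}(H_{\mathcal S^c})>0$. Let $T$ be a uniformly random $k$-subset of $\mathcal S^c$, and put

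$$g=\frac{np-s}{k}\operatorname{tr}\big[H_{\mathcal S^c}^{-1}(I+H_{\mathcal S})\big].$$

Then

$$\big(s+\tfrac23g\big)\sigma^2\le\mathrm{CRB}\le(s+2g)\sigma^2\tag{7}$$

except with probability at most

$$4N^3\exp\Big(-\frac{\lambda k}{20\mu N}\Big).\tag{8}$$

In particular, for any $C,\varepsilon>0$, condition (6) implies (7) with probability greater than $1-10e^{-c/\varepsilon^2}$, where $c=\min\{1,C\lambda/(120\mu)\}$.

The last assertion is [3, Theorem 2] with its constants specified. The estimate (8) is stronger: failure probability $\eta$ needs only $k\ge20(\mu/\lambda)N\log(4N^3/\eta)$.

The same argument treats a random corruption pattern. The proof of this case is omitted in [3], and we include it in the Appendix.

*Theorem 3:* Let $L$ satisfy (5). Let $\Omega$ be a uniformly random set of $m$ entries, and let $\mathcal S$ be a uniformly random $s$-subset of $\Omega$. Then

$$s-N+\frac{mN}{3k}+\frac{2npN}{3k}\le\frac{\mathrm{CRB}}{\sigma^2}\le s-N+\frac{3mN}{k}+\frac{2npN}{k}\tag{9}$$

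except with probability at most $8N^3e^{-k/(20\mu N)}$. In particular, for any $C,\varepsilon>0$, condition (6) implies (9) with probability greater than $1-10e^{-c/\varepsilon^2}$, where $c=\min\{1,C/(120\mu)\}$.

We now compare our argument with the closest alternatives. The sampling estimate behind both theorems, Lemma 2 in the Appendix, is a known statement. It follows, with a better prefactor, from the matrix Chernoff bound [10] and the comparison between sampling with and without replacement [18]. A complete proof along that route must include Lieb's theorem or the Golden–Thompson inequality.

The method of [12] avoids both. It symmetrizes the derivative of the trace moment generating function over an exchangeable pair. It then applies a mean value trace inequality, derived from the generalized Klein inequality, and finally bounds a conditional variance. In our proof, these stages are replaced by (2) and the observation that conditioning an independently sampled set to contain an index amounts to inserting that index. The saving comes from the rank-one form of the summands $q_{ij}q_{ij}^\top$. The methods of [10] and [12] also cover general summands, which the CRB does not require.

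## V. Examples Concerning the Constants

The statement of [3, Theorem 2] does not say what $C$ and $c$ may depend on. Theorem 2 allows any $C>0$, with $c$ depending on $C\lambda/\mu$. It also allows $c=1$ with $C=120\mu/\lambda$. Some dependence on the corruption pattern is unavoidable.

*Proposition 1:* The last assertion of Theorem 2 is false if both $C$ and $c$ are required to depend only on $\mu$. This remains so under the entrywise incoherence assumption of [3].

*Proof:* Let $n=p\ge2$ be a power of two, let $r=1$, and let $L$ be the all-ones matrix. Take $U=V$ to be a normalized Hadamard matrix with constant first column. Then $\mu_B=1$ and $N=2n-1$. Let $\mathcal S=\{(1,j):j\ge2\}$.

The range of $Q$ consists of the matrices $X_{ij}=a_i+b_j$. These satisfy $X_{1j}=X_{11}+X_{2j}-X_{21}$, so only the zero matrix among them vanishes on $\mathcal S^c$. Thus $H_{\mathcal S^c}$ is nonsingular and $g$ is finite.

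The indicator matrix of the first row lies in the range of $Q$, and it vanishes on $T$ unless $(1,1)\in T$. For $k=\lfloor|\mathcal S^c|/2\rfloor$, the matrix $H_T$ is therefore singular with probability at least $1/2$. In that event $\mathrm{CRB}=\infty$ and (7) fails.

Given $C,c>0$, fix $\varepsilon$ with $10e^{-c/\varepsilon^2}<1/2$. Since $k\sim n^2/2$, condition (6) holds for large $n$, and the asserted probability bound is violated. ∎

For corruptions that are spread out, $\lambda$ is bounded below by a standard estimate of the kind used in [2]. Suppose $\mathcal S$ occupies at most a fraction $\alpha$ of each row and column. Write a matrix in the range of $Q$ as $X=U_0Y+ZV_0^\top$ with $U_0^\top Z=0$, so that $\|X\|_F^2=\|Y\|_F^2+\|Z\|_F^2$. Cauchy–Schwarz and (5) give

$$\sum_{(i,j)\in\mathcal S}X_{ij}^2\le2\alpha\mu r\big(\|Y\|_F^2+\|Z\|_F^2\big).$$

Hence $\lambda\ge1-2\alpha\mu r$. If $\alpha\le1/(4\mu r)$, we may take $C=240\mu$ and $c=1$.

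## VI. Conclusion

We proved the constrained CRB of [3] and both of its typical-value estimates from first principles, under the hypotheses of [3] and with the same factors. The concentration step needs only the spectral theorem, the exponential series, and Markov's inequality. For a fixed corruption pattern, our constants depend on the incoherence and on the least eigenvalue of $H_{\mathcal S^c}$, and incoherence alone does not suffice. For a uniformly random pattern, it does.

## Appendix: Proofs of Theorems 2 and 3

*Lemma 1:* Inequality (2) holds for every real symmetric $K$, every vector $x$, and every $t\ge0$. For $t\le0$ it is reversed.

*Proof:* The case $x=0$ is trivial, and by rescaling we may assume $\|x\|=1$. Choose an orthonormal basis $f_2,\dots,f_N$ of $x^\perp$ that diagonalizes the quadratic form of $K$ on $x^\perp$, with signs such that $x^\top Kf_j\ge0$. In the basis $x,f_2,\dots,f_N$, all off-diagonal entries of $K$ are nonnegative. Adding a multiple of $I$ to $K$ multiplies both sides of (2) by the same positive number, so we may assume the diagonal is nonnegative too. For $t\ge0$, we then have

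$$0\le K+txx^\top\le K+tI\qquad\text{entry by entry}.$$

This comparison passes to all powers, and hence to the exponentials. Their $(1,1)$ entries give (2). For $t\le0$, apply (2) to the matrix $K+txx^\top$ and the number $-t$. ∎

*Lemma 2:* Let $x_1,\dots,x_M\in\mathbb R^N$ satisfy $\sum_ix_ix_i^\top=I$ and $\|x_i\|^2\le\delta$. Write $X_E=\sum_{i\in E}x_ix_i^\top$. Let $T$ be a uniformly random $k$-subset of $\{1,\dots,M\}$, where $1\le k\le M$, and put $\rho=k/M$. Then

$$\tfrac12\rho I\preceq X_T\preceq\tfrac32\rho I\tag{10}$$

except with probability at most $2N(M+1)e^{-\rho/(10\delta)}$.

*Proof:* Let $R$ contain each index independently with probability $\rho$, and set $F(\theta)=\mathbb E\operatorname{tr}e^{\theta X_R}$. The law of $R$ given $i\in R$ is the law of $R\cup\{i\}$. For $\theta\ge0$, it follows that

$$\begin{aligned}
F'(\theta)&=\sum_i\mathbb E\big[\mathbf 1_{\{i\in R\}}\,x_i^\top e^{\theta X_R}x_i\big]
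=\rho\sum_i\mathbb E\big[x_i^\top e^{\theta X_{R\cup\{i\}}}x_i\big]\\
&\le\rho e^{\theta\delta}\sum_i\mathbb E\big[x_i^\top e^{\theta X_R}x_i\big]
=\rho e^{\theta\delta}F(\theta).
\end{aligned}$$

The inequality follows from Lemma 1 when $i\notin R$ and is trivial when $i\in R$. For $\theta\le0$, it is reversed in both cases. Integrating $F'/F$ from $0$ to $\theta$, with $F(0)=N$, gives

$$F(\theta)\le N\exp\Big(\frac\rho\delta\big(e^{\theta\delta}-1\big)\Big)\qquad\text{for all real }\theta.$$

Take $\theta=\delta^{-1}\log a$, with $a=3/2$ for the upper tail and $a=1/2$ for the lower tail. An eigenvalue of $X_R$ above $3\rho/2$, or respectively below $\rho/2$, forces $\operatorname{tr}e^{\theta X_R}\ge e^{\theta a\rho}$. By Markov's inequality, each of these two events has probability at most

$$N\exp\Big(-\frac\rho\delta(a\log a-a+1)\Big)\le Ne^{-\rho/(10\delta)}.$$

Finally, $T$ has the law of $R$ given $|R|=k$. The binomial variable $|R|$ takes at most $M+1$ values, and its integer mean $k$ is a mode. Thus $\Pr(|R|=k)\ge1/(M+1)$, and conditioning costs at most a factor $M+1$. ∎

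*Proof of Theorem 2:* The coordinates of $q_{ij}$ are the products $U_{ia}V_{jb}$ with $a\le r$ or $b\le r$. The rows of $U$ and $V$ are unit vectors, so (5) and $r\le(n+p)/2$ give

$$\|q_{ij}\|^2\le\frac{\mu r}n+\frac{\mu r}p\le\frac{2\mu N}{np}.\tag{11}$$

Put $H=H_{\mathcal S^c}$. Apply Lemma 2 to the $M=np-s$ vectors $H^{-1/2}q_{ij}$ with $(i,j)\in\mathcal S^c$, taking $\delta=2\mu N/(\lambda np)$. Here $\rho/\delta\ge\lambda k/(2\mu N)$. Also $M+1\le2N^2$, because $n,p\le N$. So (10) fails with probability at most (8).

Since $X_T=H^{-1/2}H_TH^{-1/2}$, inverting (10) gives

$$\frac2{3\rho}H^{-1}\preceq H_T^{-1}\preceq\frac2\rho H^{-1}.$$

Taking the trace against the positive definite matrix $I+H_{\mathcal S}$ and using (4) proves (7).

It remains to express (8) in terms of $\tau=c/\varepsilon^2$. If $N=1$, the matrix has one entry and nothing is random. If $\tau\le2$, then $10e^{-\tau}>1$ and there is nothing to prove. Otherwise $N\ge2$ and $\varepsilon^{-2}\ge\tau>2$, so

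$$\log^2N\,\log(N/\varepsilon^2)\ge(\log2)^2\log4>\tfrac12.$$

Together with (6) and $C\lambda/\mu\ge120c$, this yields

$$\frac{\lambda k}{20\mu N}\ge3\tau\log N\ge3\log N+\tau.\tag{12}$$

The last step splits $3\tau\log N$ into two halves and uses $\tau>2$ and $\frac32\log N>1$. Hence (8) is at most $4e^{-\tau}<10e^{-\tau}$. ∎

*Proof of Theorem 3:* By symmetry, $T$ and $\Omega$ are uniformly distributed sets of $k$ and $m$ entries, respectively. Apply Lemma 2 to each, using all $np$ vectors $q_{ij}$ and the bound (11). Since $m\ge k$, a union bound shows that, except with probability at most $8N^3e^{-k/(20\mu N)}$,

$$\frac{2np}{3k}I\preceq H_T^{-1}\preceq\frac{2np}kI,\qquad\frac m{2np}I\preceq H_\Omega\preceq\frac{3m}{2np}I.$$

Substituting these bounds into the second expression in (4) gives (9). Apart from the same trivial cases as before, (12) with $\lambda=1$ bounds the failure probability under (6) by $8e^{-c/\varepsilon^2}<10e^{-c/\varepsilon^2}$. ∎

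## References

[1] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?," *J. ACM*, vol. 58, no. 3, 2011.

[2] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, no. 2, pp. 572–596, 2011.

[3] G. Tang and A. Nehorai, "Constrained Cramér–Rao bound on robust principal component analysis," *IEEE Trans. Signal Process.*, vol. 59, no. 10, 2011, doi: 10.1109/TSP.2011.2161984.

[4] J. D. Gorman and A. O. Hero, "Lower bounds for parametric estimation with constraints," *IEEE Trans. Inf. Theory*, vol. 36, no. 6, pp. 1285–1301, 1990.

[5] G. Tang and A. Nehorai, "Lower bounds on the mean-squared error of low-rank matrix reconstruction," *IEEE Trans. Signal Process.*, vol. 59, no. 10, 2011.

[6] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, no. 6, pp. 717–772, 2009.

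[7] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, no. 3, pp. 569–579, 2002.

[8] B. Recht, "A simpler approach to matrix completion," *J. Mach. Learn. Res.*, vol. 12, pp. 3413–3430, 2011.

[9] R. I. Oliveira, "Sums of random Hermitian matrices and an inequality by Rudelson," *Electron. Commun. Probab.*, vol. 15, pp. 203–212, 2010.

[10] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, no. 4, pp. 389–434, 2012.

[11] A. S. Bandeira, A. Singer, and T. Strohmer, *Mathematics of Data Science*, arXiv:2607.11938, 2026.

[12] L. Mackey, M. I. Jordan, R. Y. Chen, B. Farrell, and J. A. Tropp, "Matrix concentration inequalities via the method of exchangeable pairs," *Ann. Probab.*, vol. 42, no. 3, pp. 906–945, 2014.

[13] S. Ghosh and L. Goldstein, "Concentration of measures via size biased couplings," arXiv:0906.3886, 2009.

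[14] R. Arratia and P. Baxendale, "Bounded size bias coupling: A Gamma function bound, and universal Dickman-function behavior," arXiv:1306.0157, 2013.

[15] V. Katsnelson, "On a special case of the Herbert Stahl theorem," arXiv:1606.06911, 2016.

[16] Z. Ben-Haim and Y. C. Eldar, "The Cramér–Rao bound for sparse estimation," arXiv:0905.4378, 2009.

[17] H. Do and A. Lozano, "Cramér–Rao bound for arbitrarily constrained sets," arXiv:2601.19539, 2026.

[18] D. Gross and V. Nesme, "Note on sampling without replacing from a finite collection of matrices," arXiv:1001.2738, 2010.
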